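# Random Diffeomorphisms for General Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks when a Markov chain on a manifold can be generated by composing i.i.d. diffeomorphisms, a question that goes back to Kifer (1986). On the circle this can fail even for a smooth positive transition density. We prove that it is always possible on a closed connected manifold of dimension at least two. The density need only be lower semicontinuous, and positive either everywhere or exactly on the $\varepsilon$-balls around the values of a given diffeomorphism. If the density is doubly stochastic, the diffeomorphisms can be chosen to preserve volume, which gives a smooth Birkhoff–von Neumann theorem. Our construction adapts the stick-breaking mixture of smooth surfaces that Zhang, Ren and Peng (2026) use as a surrogate model in Bayesian optimization, and turns it from an approximation into an identity. For smooth positive densities, two components suffice to obtain diffeomorphisms with uniformly bounded derivatives. Counterexamples show that none of the hypotheses can simply be dropped.

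## 1. Introduction

Iterated random maps are a basic way to generate a Markov chain. One draws i.i.d. maps $F_1,F_2,\dots$ and sets $x_n=F_n(x_{n-1})$ (Diaconis and Freedman 1999). This description underlies common random numbers in simulation, perfect sampling, and the study of noisy dynamical systems. A random map $F$ *represents* a chain if, for every state $x$, the law of $F(x)$ is the transition law from $x$.

The usefulness of a representation depends on the class of maps. Every chain on a manifold has a representation by measurable maps (Kifer 1986). Much of smooth ergodic theory, however, is developed for random *diffeomorphisms* (Ledrappier and Young 1988), and conservative models call for diffeomorphisms that preserve volume.

Kifer (1986, Chapter 1) raised the question of which chains have representations in such regular classes. Quas (1991) obtained smooth maps from smooth positive densities, but also found such a density on the circle that has no representation by homeomorphisms. The later positive results on diffeomorphisms concern small, regular perturbations of a given map. To our knowledge, the question has remained open in dimension two and higher, even for smooth positive densities.

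We answer it using an idea from Bayesian optimization. The $\infty$-Gaussian process ($\infty$-GP) of Zhang et al. (2026) models a general conditional distribution by selecting one of infinitely many smooth surfaces and adding a small kernel noise. The selection uses stick-breaking weights that do not depend on the input, and the effect of truncation is controlled in total variation distance (TVD). Because the weights are constant in $x$, such a model is itself a random smooth map. We replace both the surfaces and the noise by diffeomorphisms, and show that the surfaces can be chosen so that the mixture *equals* a prescribed transition law.

**Table 1.** Representations of Markov chains by random maps

| Paper | Transition law | Random maps |
|---|---|---|
| Kifer (1986) | Arbitrary | Measurable |
| Blumenthal and Corson (1972) | Weakly continuous, full support | Continuous |
| Quas (1991) | Smooth positive density | Smooth |
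| Jost et al. (2015) | Regular densities, convex supports | Continuous; diffeomorphisms under further perturbative conditions |
| Sudakov (1979) | Doubly stochastic density | Measurable automorphisms |
| **Theorem 2** | **Lower semicontinuous density**¹ | **$C^\infty$ diffeomorphisms** |
| **Theorem 2** | **The same, doubly stochastic**¹ | **Volume-preserving $C^\infty$ diffeomorphisms** |
| **Theorem 3** | **Smooth positive density** | **A compact finite-dimensional family of $C^\infty$ diffeomorphisms** |

¹ Under the support condition in Assumption 1. All of our results require dimension at least two.

As Table 1 shows, we gain invertibility and also remove differentiability of the density. The chain need not be close to a deterministic system.

### 1.1. Related Works

Araújo (2000) builds parametrized families of diffeomorphisms near a given one. Benedicks and Viana (2006) and Bonatti et al. (2005, Appendix D) discuss the realization of small Markov perturbations by random maps. Jost et al. (2015) use optimal transport, and Jost et al. (2019) obtain $C^k$ maps through the coupling of Moser (1965). The perturbative step in our Theorem 3 is an argument of this last kind.

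A second literature approximates measurable objects by regular maps. Volume-preserving diffeomorphisms are weakly dense among doubly stochastic measures (Neretin 1992, Brenier and Gangbo 2003), and Katok (1973) provides the corresponding tool for Hamiltonian diffeomorphisms. Our Lemmas EC.2–EC.4 are smooth versions of arguments for homeomorphisms that go back to Oxtoby and Ulam (1941); see Fathi (1980) and Alpern and Prasad (2000). Weak density alone gives no representation, because limits of diffeomorphisms need not be maps.

Mixtures of surfaces with constant weights originate with MacEachern (1999) and Gelfand et al. (2005). Stick-breaking and its truncation bound are due to Sethuraman (1994) and Ishwaran and James (2001). We take the form of the model from Zhang et al. (2026), but use none of their theorems. Subtracting a dominated kernel from a transition law is the splitting idea of Nummelin (1978). Our contribution is to show that a representable kernel can always be split off, and that the remainder again satisfies the hypotheses.

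Section 2 states the problem, and Section 3 defines the mixture. Section 4 describes how its surfaces are chosen. Section 5 gives the main theorem and the counterexamples, and Section 6 treats truncation and derivative bounds. Proofs are in the Appendix.

## 2. Problem Formulation and Background

Let $\mathcal X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$. Let $m$ be its volume, normalized to be a probability measure, and write $dx$ for $m(dx)$. "Smooth" means $C^\infty$, and all diffeomorphisms are smooth.

A *transition density* is a Borel function $p:\mathcal X^2\to[0,\infty)$ with $\int p(x,y)\,dy=1$ for every $x$. It is *doubly stochastic* if also $\int p(x,y)\,dx=1$ for every $y$.

**Definition 1 (Representation).** A random map $F:\mathcal X\to\mathcal X$ represents $p$ if
$$\mathbb P(F(x)\in B)=\int_Bp(x,y)\,dy\qquad\text{for every }x\in\mathcal X\text{ and every Borel set }B.$$

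**Assumption 1.**

- (i) The transition density $p$ is lower semicontinuous on $\mathcal X^2$.
- (ii) There are a diffeomorphism $f$ and a number $\varepsilon>0$ such that $p(x,y)>0$ if and only if $\operatorname{dist}(f(x),y)<\varepsilon$.

We write $U_s=\{(x,y):\operatorname{dist}(f(x),y)\le s\}$. This set is compact, so $p$ has a positive minimum on it whenever $s<\varepsilon$.

**Remark 1 (Scope of Assumption 1).** Taking $\varepsilon>\operatorname{diam}\mathcal X$ covers every positive continuous density, with $f$ arbitrary. Smaller $\varepsilon$ covers bounded noise, such as a uniform jump into the ball of radius $\varepsilon$ about $f(x)$. The density may vanish at any rate at the edge of that ball.

We consider three target classes $\mathcal G$.

- **Case (a).** $\mathcal G$ consists of the diffeomorphisms isotopic to $f$.
- **Case (b).** $p$ is doubly stochastic, and $\mathcal G$ consists of the volume-preserving diffeomorphisms isotopic to $f$.
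- **Case (c).** $\mathcal X$ is symplectic with normalized Liouville measure $m$, $p$ is doubly stochastic and everywhere positive, and $\mathcal G$ consists of the Hamiltonian diffeomorphisms. Here we take $f=\mathrm{id}$ and $\varepsilon>\operatorname{diam}\mathcal X$.

Every transition density is called *admissible* in Case (a). In Cases (b) and (c), admissible means doubly stochastic.

### 2.1. Limitations of Transport-Based Representations

The classical construction transports a reference measure onto $p(x,\cdot)$ by a map $T_x$, and sets $F(x)=T_x(\omega)$ for a random point $\omega$. The regularity of $F$ is then inherited from that of $p$.

Invertibility is a more serious obstacle. Each $T_x$ may be invertible in $\omega$, but we need invertibility in $x$. If $p(x,\cdot)$ does not depend on $x$, for instance, the construction returns constant maps. We therefore start from maps that are already invertible and fit their mixture to $p$.

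## 3. Infinite Mixtures of Diffeomorphic Surfaces

Apart from a linear trend, an observation from the $\infty$-GP has the form $\xi^{(z)}(x)+\text{noise}$, where $z$ is a random surface index. We need a substitute for additive noise that stays within $\mathcal G$.

Fix smooth divergence-free vector fields $X_1,\dots,X_N$ that span every tangent space. In Case (c), take them Hamiltonian. For $t\in\mathbb R^N$, let $G_t$ be the time-one flow of $\sum_it_iX_i$. Let $\varphi_\tau$ be a smooth probability density on $\mathbb R^N$ supported in $\{|t|\le\tau\}$.

Given surfaces $\xi^{(l)}\in\mathcal G$, bandwidths $\tau_l>0$, and weights $w_l>0$ with $\sum_{l\ge1}w_l=1$, define
$$F=G_{t'}\circ\xi^{(z)}\circ G_t,\qquad \mathbb P(z=l)=w_l,\qquad t,t'\mid z\overset{iid}{\sim}\varphi_{\tau_z}.\tag{1}$$
Every realization of $F$ lies in $\mathcal G$.

Model (1) differs from the $\infty$-GP in two further respects. Each surface has its own bandwidth, and noise acts on the input as well as the output. The input noise lets a single rapidly oscillating surface produce a whole distribution at each $x$.

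**Proposition 1 (Transition Density).** *Such vector fields exist. There are $\bar\tau,C>0$ such that, for $\tau<\bar\tau$ and $t\sim\varphi_\tau$, the map $G_t$ represents a smooth doubly stochastic density $k_\tau$ that vanishes when $\operatorname{dist}(x,y)>C\tau$. If all $\tau_l<\bar\tau$, then (1) represents the transition law with density $\sum_lw_lK_{\xi^{(l)},\tau_l}$, where*
$$K_{\xi,\tau}(x,y)=\int k_\tau(x,u)\,k_\tau(\xi(u),y)\,du.\tag{2}$$

See Appendix EC.1 for the proof. All bandwidths below are smaller than $\bar\tau$. For $\xi\in\mathcal G$, the density $K_{\xi,\tau}$ is smooth and admissible.

## 4. The Stick-Breaking Construction

Write the weights as $w_l=V_l\prod_{r<l}(1-V_r)$, where $V_l=w_l/\sum_{r\ge l}w_r\in(0,1)$. Each step below fits one surface to the current residual density and removes a fraction $V_l$ of the remaining mass.

**Algorithm 1 (Choice of Surfaces).** Set $p_0=p$. For $l=1,2,\dots$:

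1. Choose $\eta_l>0$ with $V_l(1+\eta_l)<1$.
2. Choose $\xi^{(l)}\in\mathcal G$ and $\tau_l$ such that $K_l:=K_{\xi^{(l)},\tau_l}\le(1+\eta_l)p_{l-1}$ everywhere.
3. Set $p_l=(p_{l-1}-V_lK_l)/(1-V_l)$.

Step 2 requires pointwise domination, which keeps the residual nonnegative. Closeness in TVD would not be enough. The next section shows that this step is always possible.

## 5. Theoretical Analysis: From Approximation to Exact Representation

### 5.1. Uniform Approximation by One Surface

**Theorem 1 (Approximation).** *Let $0<s<s'$, with $s'\ge\operatorname{diam}\mathcal X$ in Case (c). Let $q$ be a continuous admissible density that vanishes outside $U_s$. For every $\delta>0$ there are $\xi\in\mathcal G$ and $\tau$ such that $K_{\xi,\tau}$ vanishes outside $U_{s'}$ and*
$$\|K_{\xi,\tau}-q\|_\infty\le\delta.$$
*If $q$ is smooth, the same holds with the $C^2$ norm.*

The proof, in Appendix EC.2, discretizes $q$ into finitely many particles that travel from sources to destinations. When $d\ge2$, generic paths never put two particles at the same place at the same time, so one flow carries them all. The noise on both sides of the surface then converts weak convergence into uniform convergence.

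### 5.2. Exact Representation

The central step is the following lemma, proved in Appendix EC.3.

**Lemma 1 (Domination).** *Let $p$ be admissible and satisfy Assumption 1. For every $\eta>0$ there are $\xi\in\mathcal G$ and $\tau$ with $K_{\xi,\tau}\le(1+\eta)p$ on $\mathcal X^2$.*

The lemma needs no quantitative regularity of $p$. It therefore applies to every residual in Algorithm 1, however irregular the residuals become.

**Theorem 2 (Exact Representation).** *Suppose Assumption 1 holds.*

- *(a) The density $p$ is represented by a random diffeomorphism isotopic to $f$.*
- *(b) If $p$ is doubly stochastic, the diffeomorphism can be chosen to preserve volume.*
- *(c) If $\mathcal X$ is symplectic and $p$ is everywhere positive and doubly stochastic for Liouville measure, then $p$ is represented by a random Hamiltonian diffeomorphism.*

*In each case the representation can be taken of the form (1), with any prescribed positive weights $(w_l)_{l\ge1}$ summing to one.*

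The proof is in Appendix EC.4.

**Remark 2.** The Birkhoff–von Neumann theorem writes a doubly stochastic matrix as a mixture of permutations. Part (b) is its analogue with volume-preserving diffeomorphisms in place of permutations.

In every case $\sup_x\operatorname{dist}(F(x),f(x))\le\varepsilon$ almost surely, since the bound holds on a countable dense set. If $f$ is only a $C^r$ diffeomorphism or a homeomorphism, apply (a) to $p(f^{-1}(x),y)$ and compose with $f$. This gives a representation with the regularity of $f$.

### 5.3. The Role of the Assumptions

**Proposition 2 (Counterexamples).**

- *(i) Dimension (Quas 1991). Some smooth positive density on the circle has no representation by homeomorphisms.*
- *(ii) Compactness. Some smooth positive density on $\mathbb R^d$ has no representation by homeomorphisms.*
- *(iii) Support. On a flat torus, there is a smooth positive radius function $\varepsilon(x)$ such that the uniform law on the ball of radius $\varepsilon(x)$ about $x$ has no representation by homeomorphisms.*
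- *(iv) Semicontinuity. On every $\mathcal X$, there is a positive density such that $x\mapsto p(x,\cdot)$ is continuous in TVD, yet $p$ has no representation by Lipschitz maps.*

The examples are given in Appendix EC.5.

## 6. Truncation and Derivative Bounds

### 6.1. Logarithmically Many Surfaces

Truncate (1) at level $L$ by replacing every index $z>L$ with $1$. The resulting maps range over a compact subset of $\mathcal G$. The two chains can be coupled to agree until the first replacement, which gives the following bound.

**Corollary 1.** *From any initial state, the laws of the first $n$ steps of the original and truncated chains are within TVD $n\sum_{l>L}w_l$. With $w_l=2^{-l}$, the level $L=\lceil\log_2(n/\delta)\rceil$ gives error at most $\delta\in(0,1)$.*

### 6.2. Two Surfaces for Smooth Densities

Theorem 2 gives no bound on derivatives, and Assumption 1 is too weak to give even a finite expected Lipschitz constant. Such a bound would make $x\mapsto\int\psi(y)p(x,y)\,dy$ Lipschitz for every smooth $\psi$. For smooth positive densities, the infinite tail of the mixture can be replaced by one correction term.

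**Theorem 3 (Bounded Derivatives).** *Every smooth positive transition density on $\mathcal X$ is represented by a random diffeomorphism $F_\theta$ isotopic to the identity, where $\theta$ takes values in a compact subset of a Euclidean space and $(\theta,x)\mapsto F_\theta(x)$ is smooth. In particular, the derivatives of $F_\theta$ and $F_\theta^{-1}$ of each order are uniformly bounded.*

The proof is in Appendix EC.6. These representations satisfy the integrability hypotheses of the multiplicative ergodic theorem.

## 7. Concluding Remarks

A stick-breaking mixture of smooth surfaces can reproduce a transition law exactly while keeping every realization invertible. For positive lower semicontinuous densities on closed connected manifolds, this answers Kifer's question: the circle is the only manifold on which a representation by diffeomorphisms can fail to exist.

Two questions remain. We do not characterize all supports that allow a representation, and Proposition 2(iii) shows that some restriction is needed. We also do not know whether the derivative bounds of Theorem 3 can be combined with volume preservation.

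# Appendix

For a diffeomorphism $T$, write $|T|=\sup_x\operatorname{dist}(T(x),x)$, so that $|T^{-1}|=|T|$. Let $\gamma_T=(\mathrm{id},T)_*m$ be its graph measure on $\mathcal X^2$. Let $\mathrm{Diff}_0$ denote the diffeomorphisms isotopic to the identity.

## EC.1. Proof of Proposition 1

**The vector fields.** Take a chart around a given point, and write $m=a(u)\,du$ in it. For each $i$, choose $j\ne i$ and a smooth function $\psi$, compactly supported in the chart, that equals $u_j$ near the point. The field
$$a^{-1}\big((\partial_j\psi)\,\partial_i-(\partial_i\psi)\,\partial_j\big)$$
is divergence-free and equals $a^{-1}\partial_i$ near the point. In Case (c), use instead the Hamiltonian fields of cut-off coordinate functions. By compactness, finitely many such fields span every tangent space.

**The density.** We have $\partial_{t_i}G_t(x)|_{t=0}=X_i(x)$. Hence there is $\bar\tau>0$ such that $t\mapsto G_t(x)$ is a submersion on $\{|t|<\bar\tau\}$ for every $x$. Locally in $(x,t)$, we may therefore replace $d$ of the coordinates of $t$ by $y=G_t(x)$.

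Apply a partition of unity in $(x,t)$, make this change of variables, and integrate out the other $N-d$ coordinates. This shows that $G_t(x)$ has a density $k_\tau(x,y)$ for every $x$, and that $k_\tau$ is jointly smooth.

Each $G_t$ preserves $m$, so $\int k_\tau(x,y)\,dx=1$ for almost every $y$. By continuity this holds for every $y$. The support bound follows from $|G_t|\le C|t|$. Finally, conditioning on $z$ and on $u=G_t(x)$ gives (2). ∎

For a probability measure $\gamma$ on $\mathcal X^2$, define
$$S_\tau\gamma(x,y)=\int k_\tau(x,u)\,k_\tau(v,y)\,\gamma(du,dv).$$
Then $K_{\xi,\tau}=S_\tau\gamma_\xi$. We identify a transition density $q$ with the measure $q(x,y)\,dx\,dy$.

**Lemma EC.1.**

- *(i) If $\gamma_n\to\gamma$ weakly, then $S_\tau\gamma_n\to S_\tau\gamma$ in $C^2$.*
- *(ii) If $q$ is continuous, then $S_\tau q\to q$ uniformly as $\tau\to0$. If $q$ is smooth, the convergence holds in $C^2$.*

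*Proof.* (i) Consider the functions $(u,v)\mapsto k_\tau(x,u)k_\tau(v,y)$ and their derivatives of order at most two in $(x,y)$. They form a bounded equicontinuous family, and weak convergence is uniform over such a family.

(ii) Let $\psi$ be continuous. Because $G_{t'}$ preserves volume, both $\int\psi(v)k_\tau(v,y)\,dv$ and $\mathbb E\,\psi(G_{t'}^{-1}(y))$ are densities of the measure $\mathbb E\,(G_{t'})_*(\psi m)$. Both are continuous, so they agree everywhere. Thus
$$S_\tau q(x,y)=\mathbb E\,q\big(G_t(x),G_{t'}^{-1}(y)\big).$$
The claim follows because $G_t$ and $G_t^{-1}$ tend to the identity in $C^\infty$ as $t\to0$. ∎

## EC.2. Proof of Theorem 1

### EC.2.1. Two Cited Results

**Moser's lemma** (Moser 1965). Let $\rho_0,\rho_1$ be smooth positive probability densities whose difference has compact support in a connected open set $W$. Then there is a smooth vector field $Z$, compactly supported in $W$, with $\operatorname{div}Z=\rho_0-\rho_1$. For any such $Z$, the time-one flow of
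$$\frac{Z}{(1-\sigma)\rho_0+\sigma\rho_1},\qquad 0\le\sigma\le1,\tag{EC.1}$$
pushes $\rho_0m$ to $\rho_1m$.

**Katok's lemma** (Katok 1973, Basic Lemma). On a closed connected symplectic manifold, let $(A_i)$ and $(A_i')$ be two finite families, each consisting of disjoint Borel sets, with $m(A_i)=m(A_i')$. For every $\delta>0$ there is a Hamiltonian diffeomorphism $h$ with $m(h(A_i)\triangle A_i')<\delta$ for all $i$.

The Borel form of Katok's lemma follows from the form for closed sets by inner regularity. We use it only in Case (c).

### EC.2.2. Preparatory Lemmas

**Lemma EC.2 (Small Volume Corrections).** *Let $\rho_n$ be smooth positive probability densities with $\rho_nm\to m$ weakly. Then there are $T_n\in\mathrm{Diff}_0$ with $(T_n)_*(\rho_nm)=m$ and $|T_n|\to0$.*

*Proof.* Fix a small $r>0$. Let $B_j$ be the open balls of radius $2r$ centered at a maximal $r$-separated set. Take a smooth partition of unity $(\chi_j)$ in which each $\chi_j$ is nonzero and compactly supported in $B_j$.

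Balls of radius $r$ have volume comparable to $r^d$. Each $B_j$ therefore meets fewer than $\kappa$ others, where $\kappa$ does not depend on $r$. Color the balls with $\kappa$ colors so that balls of the same color are disjoint.

Put $a_{nj}=\int\chi_j\rho_n\big/\int\chi_j$. Then $a_{nj}>0$ and $a_{nj}\to1$. In the sum $\rho_n=\sum_j\chi_j\rho_n$, replace each term $\chi_j\rho_n$ by $a_{nj}\chi_j$, one color at a time. Every intermediate sum is a smooth positive probability density.

By Moser's lemma, each replacement is realized by an element of $\mathrm{Diff}_0$ supported in $B_j$. One color moves points by at most $4r$. We thus push $\rho_n$ to $\tilde\rho_n=\sum_ja_{nj}\chi_j$ with displacement at most $4\kappa r$.

Next fix vector fields $Z_j$ on $\mathcal X$ with $\operatorname{div}Z_j=\chi_j-\int\chi_j$. Since $\sum_j(a_{nj}-1)\int\chi_j=0$, the field $\sum_j(a_{nj}-1)Z_j$ has divergence $\tilde\rho_n-1$. This field tends to zero uniformly, and $\tilde\rho_n\to1$ uniformly. So (EC.1) pushes $\tilde\rho_nm$ to $m$ with displacement tending to zero.

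The smallest achievable displacement therefore has limit superior at most $4\kappa r$. Since $r$ is arbitrary, the lemma follows. ∎

**Lemma EC.3 (Moving Finitely Many Points).** *Let $(u_i,y_i)$ be finitely many pairs with $\operatorname{dist}(u_i,y_i)<s$, and let $\delta>0$. There are $g\in\mathrm{Diff}_0$ with $|g|\le s$ and points $u_i'$ such that $\operatorname{dist}(u_i',u_i)<\delta$ and $\operatorname{dist}(g(u_i'),y_i)<\delta$.*

*Proof.* Let $c_i:\mathbb R\to\mathcal X$ be a geodesic of speed less than $s$ with $c_i(0)=u_i$ and $c_i(1)=y_i$. We choose parameters $t^{(i)}$ inductively so that the curves $\tilde c_i=G_{t^{(i)}}\circ c_i$ never meet at the same time.

For $j<i$, the map
$$(t,\sigma)\mapsto\big(G_t(c_i(\sigma)),\,\tilde c_j(\sigma)\big),\qquad |t|<\bar\tau,$$
is transverse to the diagonal, because its first component is a submersion in $t$. The preimage of the diagonal is a submanifold of dimension $N+1-d<N$. Its projection to the $t$-space has measure zero.

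Choose $t^{(i)}$ outside these null sets. Take it so small that $\tilde c_i$ has speed less than $s$ and stays within $\delta$ of $c_i$.

The graphs of the $\tilde c_i$ are now disjoint compact arcs in $[0,1]\times\mathcal X$. Every point of $[0,1]\times\mathcal X$ has a neighborhood that meets at most one arc and carries a smooth time-dependent field of norm less than $s$, equal along that arc to its velocity. Near an arc, extend the velocity as a spatially constant field in a chart. Away from the arcs, use the zero field.

Glue these fields with a partition of unity. The result has norm less than $s$ and has every $\tilde c_i$ as an integral curve. Take $g$ to be its time-one flow and $u_i'=\tilde c_i(0)$. ∎

**Lemma EC.4 (Approximation by Graphs).** *Let $q$ be an admissible density that vanishes outside $U_s$, and let $s_1>s$. There are $\xi_n\in\mathcal G$ with $\gamma_{\xi_n}\to q$ weakly. In Cases (a) and (b), their graphs can be taken to lie in $U_{s_1}$.*

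*Proof.* **Case (a).** Fix $s_0\in(s,s_1)$. Choose finitely supported probability measures on $U_s$ that converge weakly to $q$, and write the $n$th as $\sum_ia_i\delta_{(x_i,y_i)}$.

Apply Lemma EC.3 to the pairs $(f(x_i),y_i)$, with bound $s_0$. We obtain $g_n\in\mathrm{Diff}_0$ with $|g_n|\le s_0$, and points $x_i'$ such that $(x_i',g_nf(x_i'))$ is within $1/n$ of $(x_i,y_i)$.

Smooth positive densities are weakly dense among probability measures, and $g_nf$ is continuous. We can therefore approximate $\sum_ia_i\delta_{x_i'}$ by a smooth positive probability density $\rho_n$ so closely that
$$\lambda_n:=(\mathrm{id},g_nf)_*(\rho_nm)\to q\quad\text{weakly}.$$

Taking first marginals gives $\rho_nm\to m$. Let $T_n$ come from Lemma EC.2, and set $\xi_n=g_nfT_n^{-1}$. This map is isotopic to $f$. Since $|T_n|\to0$, we have $\gamma_{\xi_n}=(T_n\times\mathrm{id})_*\lambda_n\to q$. For large $n$,
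$$\operatorname{dist}(f(x),\xi_n(x))\le\operatorname{Lip}(f)\,|T_n|+s_0<s_1\qquad\text{for all }x.$$

**Case (b).** The second marginal $(g_nf)_*(\rho_nm)$ of $\lambda_n$ has a smooth positive density, and now it also converges to $m$. Lemma EC.2 gives $T_n'$ that pushes it to $m$, with $|T_n'|\to0$.

The map $\xi_n=T_n'g_nfT_n^{-1}$ preserves $m$, and $\gamma_{\xi_n}=(T_n\times T_n')_*\lambda_n\to q$. The distance bound increases only by $|T_n'|$.

**Case (c).** Partition $\mathcal X$ into Borel sets $A_1,\dots,A_J$ of diameter at most $1/n$, and put $q_{ij}=\int_{A_i\times A_j}q$. Both marginals of $q$ equal the nonatomic measure $m$. Hence there are partitions $A_i=\bigcup_jA_{ij}$ and $A_j=\bigcup_iA_{ij}'$ with $m(A_{ij})=m(A_{ij}')=q_{ij}$.

Katok's lemma gives a Hamiltonian $\xi_n$ with
$$\gamma_{\xi_n}(A_i\times A_j)\ge q_{ij}-\frac1{nJ^2}\qquad\text{for all }i,j.$$
Both measures have mass one, so $\sum_{i,j}|\gamma_{\xi_n}(A_i\times A_j)-q_{ij}|\le2/n$. This implies weak convergence. ∎

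### EC.2.3. Completion of the Proof

Fix $s_1\in(s,s')$. By Lemma EC.1(ii), choose $\tau$ so small that
$$\|S_\tau q-q\|\le\delta/2\qquad\text{and}\qquad s_1+(1+\operatorname{Lip}f)C\tau\le s'.$$
The norm is the uniform norm, or the $C^2$ norm if $q$ is smooth. Take $\xi_n$ from Lemma EC.4. By Lemma EC.1(i), $\|K_{\xi_n,\tau}-S_\tau q\|\le\delta/2$ for large $n$.

It remains to check the support, which is automatic in Case (c). If $K_{\xi_n,\tau}(x,y)>0$, then some $u$ satisfies $\operatorname{dist}(x,u)\le C\tau$ and $\operatorname{dist}(\xi_n(u),y)\le C\tau$. Therefore
$$\operatorname{dist}(f(x),y)\le\operatorname{Lip}(f)C\tau+s_1+C\tau\le s'.\qquad∎$$

## EC.3. Proof of Lemma 1

**Lemma EC.5.** *Under the hypotheses of Lemma 1, for every $\eta>0$ there are $s<\varepsilon$ and a continuous admissible density $q\le(1+\eta)p$ that vanishes outside $U_s$.*

*Proof.* For $u\in\mathcal X^2$, define
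$$g_n(u)=\Big(\inf_{v\in\mathcal X^2}\{p(v)+n\operatorname{dist}(u,v)\}-\tfrac1n\Big)_+.$$
These functions are continuous, and they increase to $p$ by lower semicontinuity. The support of $g_n$ is a compact subset of $\{p\ge1/n\}$, so it lies in some $U_s$ with $s<\varepsilon$.

By monotone convergence and Dini's theorem,
$$a_n(x):=1-\int g_n(x,y)\,dy\to0\quad\text{uniformly}.$$
In Case (a), take $q(x,y)=g_n(x,y)/(1-a_n(x))$ with $n$ large.

In Cases (b) and (c), we also have $b_n(y):=1-\int g_n(x,y)\,dx\to0$ uniformly, and $\int a_n=\int b_n$. We restore both marginals by a small correction supported in $U_{\varepsilon/2}$.

Take a finite continuous partition of unity $(\chi_j)$ by nonzero functions whose supports have diameter at most $\varepsilon/4$. Put $\alpha_j=\chi_j\circ f$. Let $\bar\chi_j$ and $\bar\alpha_j$ be these functions divided by their integrals. Write $i\sim j$ if $\chi_i\chi_j\not\equiv0$. This graph has a loop at every vertex, and it is connected because $\mathcal X$ is connected.

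Consider real matrices supported on $\{i\sim j\}$. Their row and column sums can be any two vectors with equal totals. Indeed, a linear functional $(u,v)$ that annihilates all such pairs of sums satisfies $u_i+v_j=0$ whenever $i\sim j$. This forces $u=-v$ to be constant. Fix a linear right inverse of the map from matrices to their row and column sums.

Use this inverse to obtain a matrix $(\beta_{ij})$ with row sums $\int\chi_ib_n$ and column sums $\int\alpha_ja_n$. Set
$$e_n(x,y)=a_n(x)\sum_j\alpha_j(x)\bar\chi_j(y)+b_n(y)\sum_j\bar\alpha_j(x)\chi_j(y)-\sum_{i\sim j}\beta_{ij}\,\bar\alpha_i(x)\bar\chi_j(y).$$
Direct integration gives $\int e_n\,dy=a_n(x)$ and $\int e_n\,dx=b_n(y)$. Moreover, $e_n$ is continuous, vanishes outside $U_{\varepsilon/2}$, and tends to zero uniformly.

Choose $c>0$ with $p\ge2c$ on $U_{\varepsilon/2}$. The increasing open sets $\{g_n>c\}$ cover this compact set. For large $n$, we thus have $g_n>c$ on $U_{\varepsilon/2}$ and $|e_n|\le c\min\{1,\eta\}$. Then $q=g_n+e_n$ is nonnegative, doubly stochastic, and at most $(1+\eta)p$. ∎

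To prove Lemma 1, use Lemma EC.5 to obtain $q\le(1+\eta/2)p$ that vanishes outside $U_s$. Choose $s'\in(s,\varepsilon)$, with $s'\ge\operatorname{diam}\mathcal X$ in Case (c). Apply Theorem 1 with
$$\delta=\frac\eta2\min_{U_{s'}}p>0.$$
On $U_{s'}$ we have $K_{\xi,\tau}\le q+\delta\le(1+\eta)p$. Outside $U_{s'}$ we have $K_{\xi,\tau}=0$. ∎

## EC.4. Proof of Theorem 2

Suppose $p_{l-1}$ is admissible and satisfies Assumption 1. Lemma 1 then supplies Step 2 of Algorithm 1.

Since $K_l$ is continuous and admissible, $p_l$ is lower semicontinuous and has the required marginal integrals. Also,
$$\frac{1-V_l(1+\eta_l)}{1-V_l}\,p_{l-1}\le p_l\le\frac{p_{l-1}}{1-V_l}.$$
So $p_l$ is nonnegative and has the same positivity set as $p_{l-1}$. It is therefore admissible and satisfies Assumption 1 with the same $f$ and $\varepsilon$. By induction, the algorithm is defined for all $l$.

Unrolling Step 3 gives, for every $L$,
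$$p=\sum_{l\le L}w_lK_l+\Big(\sum_{l>L}w_l\Big)p_L.$$
Each $p_L(x,\cdot)$ is a probability density. Hence, for every $x$ and every Borel set $B$,
$$0\le\int_Bp(x,y)\,dy-\sum_{l\le L}w_l\int_BK_l(x,y)\,dy\le\sum_{l>L}w_l.$$
Let $L\to\infty$. By Proposition 1, the random map (1) represents $p$. It takes values in $\mathcal G$, and it is Borel measurable for the $C^\infty$ topology because it depends continuously on $(z,t,t')$. ∎

## EC.5. Proof of Proposition 2

**(i)** On $\mathbb R/\mathbb Z$, let
$$(x_1,\dots,x_4)=(0,\tfrac14,\tfrac12,\tfrac34),\qquad(y_1,\dots,y_4)=(0,\tfrac12,\tfrac14,\tfrac34).$$
Choose a smooth positive density that moves $x_i$ to within $1/10$ of $y_i$ with probability greater than $3/4$. Under any representation, all four events occur together with positive probability. On that event, $\{F(x_1),F(x_3)\}$ does not separate $F(x_2)$ from $F(x_4)$. But $\{x_1,x_3\}$ separates $x_2$ from $x_4$, so $F$ is not a homeomorphism.

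**(ii)** Let $p(x,\cdot)$ be the standard Gaussian density for every $x$. A homeomorphism of $\mathbb R^d$ is proper, so $|x_n|\to\infty$ would give $|F(x_n)|\to\infty$ almost surely. This is impossible when all the $F(x_n)$ have the same law.

**(iii)** On $\mathbb R^d/(10\mathbb Z)^d$, take a smooth function $\varepsilon(x)\in[1/10,2]$ with $\varepsilon(0)=2$ and $\varepsilon(x)=1/10$ for $\operatorname{dist}(x,0)\ge1/4$. Any representation by continuous maps almost surely satisfies $\operatorname{dist}(F(x),x)\le\varepsilon(x)$ for all $x$.

Let $e$ be a unit vector, and let $D$ be the closed ball of radius $1/2$ about $e$. With positive probability, $y:=F(0)$ lies within $1/4$ of $e$. On that event, $x\mapsto y-(F(x)-x)$ maps $D$ into itself. Brouwer's theorem gives $x\in D$ with $F(x)=y$. Since $0\notin D$, the map $F$ is not injective.

**(iv)** Choose balls $B_n$ of radii $r_n\to0$ such that every point lies in infinitely many of the concentric balls of half the radius. Choose smooth positive probability densities $q_n$ with $\int_{B_n}q_n\le2^{-n}$ and $\|q_n-1\|_{L^1}\to0$.

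Fix $x_0$, and choose distinct points $x_n\ne x_0$ with $\operatorname{dist}(x_n,x_0)=o(r_n)$. Take continuous functions $\psi_n:\mathcal X\to[0,1]$ with $\psi_n(x_n)=1$, whose supports are disjoint, avoid $x_0$, and shrink to $x_0$. Then
$$p(x,y)=1+\sum_n\psi_n(x)\big(q_n(y)-1\big)$$
is a positive transition density that is continuous in TVD.

Under any representation, the Borel–Cantelli lemma shows that almost surely $F(x_n)\in B_n$ for only finitely many $n$. However, $F(x_0)$ lies in infinitely many of the half-balls. If $F$ is Lipschitz, then $\operatorname{dist}(F(x_n),F(x_0))=o(r_n)$, so $F(x_n)\in B_n$ infinitely often. This is a contradiction. ∎

## EC.6. Proof of Theorem 3

We work in Case (a), with $f=\mathrm{id}$ and $\varepsilon>\operatorname{diam}\mathcal X$.

**Step 1: A positive reference component.** Theorem 1 with $q\equiv1$ gives $K_0=K_{\xi^{(0)},\tau_0}\ge1/2$. This density is represented by $H_\theta=G_{t'}\xi^{(0)}G_t$, where $\theta=(t,t')$ ranges over a compact set.

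**Step 2: Densities near the reference component.** Let $r$ be a smooth transition density with $\|r-K_0\|_{C^2}\le\delta\le1/4$. For each $x$, the function $(K_0-r)(x,\cdot)$ has integral zero. With $\Delta=\operatorname{div}\nabla$ acting in $y$, set
$$Z(x,\cdot)=\nabla\Delta^{-1}\big[(K_0-r)(x,\cdot)\big].$$
This field is jointly smooth. Schauder estimates, applied to $(K_0-r)(x,\cdot)$ and to its first derivatives in $x$, give $\|Z\|_{C^1(\mathcal X^2)}\le C'\delta$, where $C'$ depends only on $\mathcal X$.

Let $\Phi(x,\cdot)$ be the time-one flow (EC.1) for this field, with $\rho_0=K_0(x,\cdot)$ and $\rho_1=r(x,\cdot)$. It pushes the first density to the second. Hence
$$\tilde H_\theta(x)=\Phi\big(x,H_\theta(x)\big)$$
represents $r$ and is smooth in $(\theta,x)$.

As $\delta\to0$, the field in (EC.1) tends to zero in $C^1(\mathcal X^2)$, uniformly in $r$ and $\sigma$. So $\Phi$ tends in $C^1$ to the projection $(x,y)\mapsto y$. The derivatives of $H_\theta^{-1}$ are bounded uniformly in $\theta$. It follows that
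$$\tilde H_\theta\circ H_\theta^{-1}(y)=\Phi\big(H_\theta^{-1}(y),y\big)$$
tends to the identity in $C^1$, uniformly in $\theta$.

A smooth self-map of a closed manifold that is sufficiently $C^1$-close to the identity lies in $\mathrm{Diff}_0$. We can therefore fix $\delta>0$ so that $\tilde H_\theta\in\mathrm{Diff}_0$ for every such $r$ and every $\theta$.

**Step 3: One break of the stick.** Choose $w\in(0,1)$ with $wK_0<p$ everywhere. Then $q=(p-wK_0)/(1-w)$ is a smooth positive transition density. By Theorem 1, there is $K_1=K_{\xi^{(1)},\tau_1}$ with
$$\|K_1-q\|_{C^2}\le\frac{w\delta}{1-w}.$$
Set $r=(p-(1-w)K_1)/w$. Then $\int r(x,y)\,dy=1$ and $\|r-K_0\|_{C^2}\le\delta$, so Step 2 applies to $r$.

Since $p=(1-w)K_1+wr$, we represent $p$ by using $G_{t'}\xi^{(1)}G_t$ with probability $1-w$ and $\tilde H_\theta$ with probability $w$. Both are smooth families in $\mathrm{Diff}_0$ over compact parameter sets. Their inverses are also jointly smooth, by the inverse function theorem, and the derivative bounds follow from compactness. ∎
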